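# Sparse Two-Layer Autoencoders Approach the Gaussian Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer autoencoders are known to miss Shannon's rate–distortion limit on Gaussian data when each neuron is charged one bit. Learned compressors, however, pay for the entropy of their code. We prove that, under this accounting, a two-layer autoencoder with threshold neurons and tied weights approaches the limit at every distortion level $D$. With $\alpha$ neurons per input coordinate, the smallest excess rate over all weights, monotone Activation Functions (AFs) and decoders is of order $\log\log\alpha/\log\alpha$. For Gaussian random weights we also optimize over non-monotone AFs. A single high threshold is asymptotically optimal, and the exact leading constant is $(1-D)/(4D)$.

## 1 Introduction

A learned compressor passes its input through an encoder network, quantizes each output separately, and entropy-codes the result (Ballé et al., 2021). On some structured sources this recipe is essentially optimal (Wagner & Ballé, 2021). On the i.i.d. Gaussian source the evidence has been negative. Shevchenko et al. (2023) proved that two-layer autoencoders that spend one bit per neuron stay away from the rate–distortion function. Lei et al. (2025) found experimentally that entropy-coded networks do no better than scalar quantization of the input, and replaced the scalar quantizer by a lattice quantizer.

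This leaves open whether one layer of separately quantized neurons can approach Shannon's limit. Scalar quantization does so to first order as the rate tends to zero (Marco & Neuhoff, 2006). At a fixed positive rate, the constructions that we know of either search a codebook or encode in many successive rounds.

We show that one layer is enough, and we determine the width that it needs. Our main conclusions are the following.

1. Threshold neurons with a tied linear decoder approach the limit at every rate. The entropy model is an explicit autoregressive logistic model.
2. In dimension $d$, an excess rate $\epsilon$ costs $d\exp(\Theta(\epsilon^{-1}\log(1/\epsilon)))$ neurons. No choice of weights, monotone AFs and decoder improves the order of the exponent.
3. For random weights, neither a non-monotone AF nor a non-linear decoder improves the leading constant.
4. For random weights, near-optimal codes must be sparse, and the optimal firing probability has an explicit asymptotic form.

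### 1.1 Problem set up

Let $x\sim\mathcal N(0,I_d)$. A *one-layer encoder* of width $m$ consists of a matrix $B$ with rows $b_1,\dots,b_m\in\mathbb R^d$ and Borel AFs $\sigma_j:\mathbb R\to\mathbb Z$. Its code is
$$C=(C_1,\dots,C_m),\qquad C_j=\sigma_j(\langle b_j,x\rangle).$$
Biases and quantization are absorbed into $\sigma_j$. Monotone AFs include thresholds, rounding, and a ReLU or sigmoid followed by rounding. A *decoder* is any map $g:\mathbb Z^m\to\mathbb R^d$. The *rate* is $H(C)/d$, in nats, and the *distortion* is $\mathbb E\|x-g(C)\|^2/d$.

Fix $D\in(0,1)$ and write
$$R=\tfrac12\log\frac1D,\qquad A=\frac{1-D}{D}.$$
Distortion at most $D$ forces rate at least $R$ (Shannon, 1959). We call $H(C)/d-R$ the *redundancy*.

**Our question is:** *how small can the redundancy be when $m\le\alpha d$, and which AF makes it smallest?*

We study two versions.

* **Arbitrary weights.** $\Delta(\alpha)$ is the infimum of the redundancy over all $d$, all encoders with monotone AFs and $m\le\alpha d$, and all decoders with distortion at most $D$.
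* **Random weights.** Here $m=\lfloor\alpha d\rfloor$, and the $b_j$ are i.i.d. $\mathcal N(0,I_d/d)$, independent of $x$ and known to the decoder. All neurons share one AF $\sigma$, which does not depend on $d$. Call $\sigma$ *admissible* if it has finite range, is continuous almost everywhere, and $\limsup_d\mathbb E\|x-\mathbb E[x|C,B]\|^2/d\le D$. Then $\Delta_{\rm rand}(\alpha)$ is the infimum of $\limsup_d H(C|B)/d-R$ over admissible $\sigma$.

Throughout,
$$\ell=\log\alpha,\qquad \lambda=\frac{\log\ell}{\ell}.$$
Unless stated otherwise, $o(1)$ refers to $\alpha\to\infty$ and depends only on $\alpha$ and $D$. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$, and $h$ is the binary entropy. Appendix A discusses further related work.

## 2 Background on random encoders and Gaussian side information

### 2.1 Asymptotic entropy of a random encoder

For $t\ge1$, write $Z=\sqrt{1-1/t}\,V+W/\sqrt t$ with $V,W$ independent standard normals. Define
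$$f(t)=H(\sigma(Z)\mid V),\qquad i(t)=\tfrac12\Big(\log t-1+\frac1t\Big)+\alpha f(t).\tag{1}$$
The next theorem is a specialization to a Gaussian prior and a noiseless discrete output, written in the variable $t=1/(1-q)$, where $q$ is the overlap. We use it only for the lower bounds in Theorem 3.

**Theorem 1** (Theorems 1 and 2 of Barbier et al., 2019). *Consider random weights and a non-constant AF that has finite range and is continuous almost everywhere. As $d\to\infty$, $H(C|B)/d\to\min_{t\ge1}i(t)$. For all $\alpha$ outside a countable set, the minimizer $t_*$ is unique, and a sample $x'$ from the law of $x$ given $(C,B)$ satisfies $|\langle x,x'\rangle|/d\to1-1/t_*$ in probability.*

### 2.2 Strongly log-concave measures

A probability measure is *$t$-strongly log-concave* if its density is $e^{-t\|x\|^2/2}$ times a log-concave function. Its marginal along any unit vector has the same property (Prékopa, 1973). That marginal is therefore the law of $T(Z)$ for a non-decreasing $t^{-1/2}$-Lipschitz map $T$ (Caffarelli, 2000).

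### 2.3 Gaussian side information

Let $x\sim\nu$, let $\Gamma$ be an independent Brownian motion, and put
$$Y_t=(t-1)x+\Gamma_{t-1},\qquad t\ge1.$$
The law $\nu_t$ of $x$ given $Y_t$, or equivalently given $(Y_s)_{s\le t}$, is proportional to $e^{\langle Y_t,x\rangle-(t-1)\|x\|^2/2}\,\nu(dx)$. If $\nu$ is $1$-strongly log-concave, then $\nu_t$ is $t$-strongly log-concave. For a set $E$ of positive measure, $p_t=\nu_t(E)$ satisfies
$$dp_t=p_t\langle\delta_t,d\tilde\Gamma_t\rangle,\qquad \delta_t=\mathbb E_{\nu_t}[x\mid E]-\mathbb E_{\nu_t}[x],\tag{2}$$
for a Brownian motion $\tilde\Gamma$. This is the stochastic localization of Eldan (2013), in the form given by El Alaoui & Montanari (2022). We also use the I-MMSE identity $\frac{d}{dt}I(x;Y_t)=\frac12\mathbb E\|x-\mathbb E[x|Y_t]\|^2$, valid whenever $x$ has finite variance (Guo et al., 2005).

## 3 Main results

Section 3.1 bounds the performance of a random autoencoder through two scalar summaries of its AF. Section 3.2 optimizes the AF, and Section 3.3 allows arbitrary weights. The main ideas follow the statements, and complete proofs are in Appendix B.

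### 3.1 Rate and distortion for a fixed activation function

For an AF with finite range, define
$$\mu_1=\mathbb E[Z\sigma(Z)],\qquad \mu_2=\mathbb E[\sigma(Z)^2],\qquad \zeta^2=\mu_1^2/\mu_2,\qquad H_\sigma=H(\sigma(Z)).$$

**Theorem 2.** *Consider random weights and an AF with finite range and $\mu_1\ne0$. Let $x$ be any almost surely non-zero random vector, independent of $B$, with $\mathbb E\big|\|x\|^2/d-1\big|\to0$. As $d\to\infty$, the tied linear decoder*
$$\hat x=\frac{\mu_1}{\mu_2+\mu_1^2m/d}\,B^\top C\tag{3}$$
*has distortion tending to $1/(1+\alpha\zeta^2)$, and*
$$\limsup_{d\to\infty}\frac{H(C|B)}{d}\le\tfrac12\log(1+\alpha\zeta^2)+\alpha\Big(H_\sigma-\frac{\zeta^2}{2}\Big).\tag{4}$$

The first term in (4) is exactly Shannon's rate for the distortion attained. Thus the design problem is to minimize $H_\sigma$ subject to $\zeta^2=A/\alpha$.

*Proof's main idea.* The entropy coder keeps the linear reconstruction obtained from the first $j$ neurons and uses it to predict neuron $j+1$. If this reconstruction explains a fraction $q$ of the variance, the prediction saves $q\zeta^2/2$ nats. Summing over $j$ produces the logarithm in (4).

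### 3.2 Optimal activation functions for random weights

The *firing probability* of an AF is $1-\max_k\mathbb P(\sigma(Z)=k)$.

**Theorem 3.** *We have*
$$\Delta_{\rm rand}(\alpha)=\Big(\frac{1-D}{4D}+o(1)\Big)\frac{\log\log\alpha}{\log\alpha}.$$
*This value is attained with the decoder (3) by*
$$\sigma(z)=\mathbf 1\{z>\theta\},\qquad\text{where }\theta>1\text{ solves }\ \varphi(\theta)^2/\bar\Phi(\theta)=A/\alpha.\tag{5}$$
*Every family of admissible AFs that attains it has firing probability $(1+o(1))A/(2\alpha\log\alpha)$.*

*Proof's main idea.* The level-one inequality says that an event of probability $e^{-L}$ moves the mean of a Gaussian by at most $\sqrt{2L}$. A sharper form shows that about $\frac12\log L$ of its $L$ nats are wasted. Distortion $D$ requires about $Ad/(2\ell)$ firing neurons, and each wastes about $\frac12\log\ell$ nats.

### 3.3 Optimal width for arbitrary weights

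**Theorem 4.** *We have*
$$\Big(\frac R4-o(1)\Big)\frac{\log\log\alpha}{\log\alpha}\ \le\ \Delta(\alpha)\ \le\ \Big(\frac A4+o(1)\Big)\frac{\log\log\alpha}{\log\alpha}.$$
*The upper bound is attained by deterministic weights, a common threshold AF and a tied linear decoder. Consequently, $\alpha(\epsilon)=\inf\{\alpha:\Delta(\alpha)\le\epsilon\}$ satisfies $\log\alpha(\epsilon)=\Theta(\epsilon^{-1}\log(1/\epsilon))$ as $\epsilon\to0$.*

**Remark 1.** The lower bound holds in every dimension and needs no conditioning assumption on $B$. Its proof also covers any decision tree of halfspace questions with expected depth at most $\alpha d$, when the code is the leaf reached. Choosing each neuron after seeing the previous outputs therefore does not improve the order.

For one-bit AFs that need not be monotone, we have a weaker bound. It still excludes zero redundancy at any fixed $\alpha$.

**Theorem 5.** *Let $\eta\in(0,1/2]$ satisfy $\alpha h(\eta)\le(1-D)/4$. Consider any weights with $m\le\alpha d$, any Borel AFs with values in $\{0,1\}$, and any decoder with distortion at most $D$. Then the redundancy is at least $D(1-D)\eta^2/20$.*

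*Proofs' main ideas.* We give the decoder a precise observation $Y_t$ of the input. An ideal code would then add little information, and would nearly saturate the level-one inequality. With monotone AFs, revealing the code one bit at a time keeps the posterior strongly log-concave, so the waste described above accumulates over the bits. Hypercontractivity shows that rare outcomes remain rare after $Y_t$ is seen. For Theorem 5 we reveal exact projections of $x$ instead, which keeps the posterior Gaussian.

### 3.4 Important observations

**Observation 1: the accounting decides the answer.** One-bit neurons satisfy $m\log2\ge H(C)$. Apply Theorem 5 with $\alpha=2R/\log2$. It shows that the rate $(m/d)\log 2$ of any such encoder exceeds $R$ by a positive amount depending only on $D$. The impossibility found by Shevchenko et al. (2023) for linear decoders thus extends to all decoders and all one-bit AFs. By Theorem 4, it disappears when the rate is the entropy.

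**Observation 2: the construction needs a joint entropy model.** For the AF (5), coding the neurons independently costs $\alpha h(\bar\Phi(\theta))=A/2+o(1)$ nats per coordinate. The autoregressive model reduces this to $\frac12\log(1+A)+o(1)=R+o(1)$. Only the lossless coding step is sequential, and its probabilities take $O(md)$ arithmetic operations in total.

**Observation 3: other sources are covered.** Theorem 2 uses only the norm of $x$, so the Gaussian rate is approached on every source with concentrated norm. For a Gaussian source with a fixed number of high-dimensional eigenspaces, using one encoder per eigenspace approaches the reverse water-filling limit.

**Observation 4: convergence is slow.** At $D=1/2$, the threshold $\theta=5$ corresponds to $\alpha\approx1.3\times10^5$, and (4) bounds the redundancy by about $0.097$ nats. The construction is therefore not a practical codec. By Theorem 4, training the weights cannot change the order of convergence.

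## 4 Conclusion and future work

One layer of separately quantized neurons can approach the Gaussian rate–distortion limit. The price is a width exponential in $\epsilon^{-1}\log(1/\epsilon)$, and for monotone AFs this price is unavoidable.

Two gaps remain. For arbitrary weights, we locate the leading constant only between $R/4$ and $A/4$. For arbitrary weights combined with non-monotone one-bit AFs, our lower bound is only polynomial in $1/\alpha$. It would also be useful to know whether gradient descent on a rate–distortion objective finds these sparse codes.

## Appendix A. More on related work

Shevchenko et al. (2023) characterize two-layer autoencoders with a linear decoder, measuring rate by the number of neurons. Kögler et al. (2024) show that non-linear and deeper decoders help on sparse data in that setting.

The ingredients of our construction have precedents. The efficiency of a high threshold at vanishing rate is due to Marco & Neuhoff (2006). Oversampling followed by coarse quantization and joint entropy coding was analyzed by Zamir & Feder (1995) for dithered quantizers. Nguyen et al. (2011) quantize an overcomplete expansion through the ordering of its coefficients. Østergaard et al. (2022) combine independent low-rate descriptions over rounds of feedback. Autoregressive entropy models are standard in learned compression (Minnen et al., 2018).

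The closest schemes that reach the limit are those of Venkataramanan et al. (2014) and No & Weissman (2016). Both repeatedly select extreme projections of a residual and then update that residual. The first has a gap of order $\log\log d/\log d$ with a dictionary of polynomial size. Our encoder evaluates all its neurons at once on the original input.

Lemma 2 below is a martingale proof of hypercontractivity in the manner of Neveu (1976); see also Eldan (2015). The rotation argument in Appendix B.5 is that of Kindler & O'Donnell (2012).

## Appendix B. Proofs

### B.1 Proof of Theorem 2

In this proof all limits are as $d\to\infty$. For $0\le j\le m$, put
$$a=\frac jd,\qquad \kappa_a=\frac{\mu_1}{\mu_2+a\mu_1^2},\qquad \hat x_j=\kappa_a\sum_{i\le j}C_ib_i,\qquad q_a=\frac{a\zeta^2}{1+a\zeta^2}.$$
Let $r=\|x\|/\sqrt d$ and $u=x/r$. The functions $\mu_1(r)=\mathbb E[Z\sigma(rZ)]$ and $\mu_2(r)=\mathbb E[\sigma(rZ)^2]$ are bounded. They are continuous at $r=1$, as one sees by moving $r$ into the Gaussian density.

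**Distortion.** Splitting $b_j$ into its components along and orthogonal to $x$ gives
$$\mathbb E[C_jb_j\mid x]=\mu_1(r)\,u/d,\qquad \mathbb E[C_j^2\|b_j\|^2\mid x]=\mu_2(r)+O(1/d).$$
The vectors $C_jb_j$ are i.i.d. given $x$. Hence, uniformly in $r$ and $a\le\alpha$,
$$\frac{\mathbb E[\langle u,\hat x_j\rangle\mid x]}d=\kappa_aa\mu_1(r),\qquad \frac{\mathbb E[\|\hat x_j\|^2\mid x]}d=\kappa_a^2\big(a^2\mu_1(r)^2+a\mu_2(r)\big)+O(1/d).\tag{6}$$
Both main terms are bounded and equal $q_a$ at $r=1$. Since $r^2\to1$ in $L^1$, the distortion of $\hat x_m$ tends to $1-2q_\alpha+q_\alpha=1/(1+\alpha\zeta^2)$.

**Rate.** Let $p_k=\mathbb P(\sigma(Z)=k)$. We discard values with $p_k=0$, which almost surely do not occur. Put $e_k=k\mu_1/\mu_2$, $v=\langle b_{j+1},\hat x_j\rangle$ and $s=\|\hat x_j\|^2/d$. We predict $C_{j+1}$ by
$$Q(k)=\frac{p_k\exp(e_kv-e_k^2s/2)}{\mathcal Z},$$
where $\mathcal Z$ is the normalizing sum. This distribution depends only on $B$ and $C_{\le j}$.

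Given $\hat x_j$, we have $v\sim\mathcal N(0,s)$. Thus $\mathbb E\mathcal Z=1$ and $\mathbb E\log\mathcal Z\le0$. Entropy is at most cross-entropy, so
$$H(C_{j+1}\mid C_{\le j},B)\le\mathbb E\Big[-\log p_{C_{j+1}}-\frac{\mu_1\mu_1(r)}{\mu_2}\frac{\langle u,\hat x_j\rangle}{d}+\frac{\mu_1^2\mu_2(r)}{2\mu_2^2}\frac{\|\hat x_j\|^2}{d}\Big].$$
Given $x$, the mean of the first term is a bounded function of $r$, continuous at $1$, where it equals $H_\sigma$. By (6), the right side therefore differs from $H_\sigma-\zeta^2q_a/2$ by a quantity that tends to zero uniformly in $j$. Summing over $j$ gives
$$\limsup_d\frac{H(C|B)}d\le\int_0^\alpha\Big(H_\sigma-\frac{\zeta^2}2+\frac{\zeta^2}{2(1+a\zeta^2)}\Big)da,$$
which is (4). ∎

### B.2 Three lemmas

For $p\in(0,1)$ and $z=\bar\Phi^{-1}(p)$, define
$$\omega(p)=\log\frac1p-\frac12\Big(\frac{\varphi(z)}p\Big)^2,$$
and set $\omega(1)=0$.

**Lemma 1.** *If $\nu$ is $t$-strongly log-concave and $\nu(E)=p>0$, then*
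$$\log\frac1p-\frac t2\big\|\mathbb E_\nu[x\mid E]-\mathbb E_\nu[x]\big\|^2\ge\omega(p).\tag{7}$$
*Moreover, there are absolute constants $c_0,c_1>0$ such that, for $p\in(0,1)$,*
$$\omega(p)\ge c_0(1-p),\qquad \omega(p)\ge\tfrac12\log\log(1/p)-c_1.\tag{8}$$

*Proof.* The case $p=1$ is trivial. Otherwise, fix a unit vector $v$ and represent the law of $\langle v,x\rangle$ by $T(Z)$, as in Section 2.2. Among events of probability $p$, the upper tail has the largest covariance with $\langle v,x\rangle$. Therefore
$$\operatorname{Cov}(\langle v,x\rangle,\mathbf 1_E)\le\operatorname{Cov}(T(Z),\mathbf 1\{Z>z\})\le t^{-1/2}\varphi(z).$$
The second inequality holds because $t^{-1/2}Z-T(Z)$ and $\mathbf 1\{Z>z\}$ are both non-decreasing in $Z$, and so have non-negative covariance. Dividing by $p$ and maximizing over $v$ proves (7).

A direct calculation shows that $\omega(p)$ is the Kullback–Leibler divergence of the law of $Z$ given $Z>z$ from $\mathcal N(\varphi(z)/p,1)$. Hence $\omega$ is positive on $(0,1)$, and it is continuous. As $p\to1$, we have $\varphi(z)^2/(1-p)\to0$, so $\omega(p)/(1-p)\to1$. As $p\to0$, the bounds $z\le\varphi(z)/p\le z+1/z$ give
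$$\omega(p)=\log z+O(1)=\tfrac12\log\log(1/p)+O(1).$$
These facts imply (8). ∎

For $L>0$, define
$$w_t(L)=\max\Big\{c_0\big(1-e^{-L/(2t)}\big),\ \big(1-e^{-L/(4t)}\big)\Big(\tfrac12\log\frac L{4t}-c_1\Big)\Big\},$$
and set $w_t(0)=0$.

**Lemma 2.** *Let $\nu$ be $1$-strongly log-concave, let $\nu(E)=e^{-L}$, and let $p_t=\nu_t(E)$. Then $\mathbb E[\omega(p_t)\mid x\in E]\ge w_t(L)$ for every $t\ge1$.*

*Proof.* Assume $L>0$. For $s\in[1,t]$, let $\gamma(s)=(1-s/(2t))^{-1}$. Then $\gamma'=\gamma(\gamma-1)/s$, $\gamma(t)=2$, and $\gamma(1)\ge1+1/(2t)$. By (2) and Itô's formula, the drift of $p_s^{\gamma(s)}$ is
$$p_s^{\gamma}\Big(\gamma'\log p_s+\tfrac12\gamma(\gamma-1)\|\delta_s\|^2\Big).$$
Lemma 1 gives $\|\delta_s\|^2\le(2/s)\log(1/p_s)$, so the drift is non-positive. The process is bounded and is thus a supermartingale. It follows that
$$\mathbb E[p_t\mid x\in E]=e^L\,\mathbb E[p_t^2]\le e^{L-\gamma(1)L}\le e^{-L/(2t)}.$$
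The first inequality in (8) now gives the first term of $w_t$. By Markov's inequality, $p_t\le e^{-L/(4t)}$ with conditional probability at least $1-e^{-L/(4t)}$. The second inequality in (8), together with $\omega\ge0$, gives the second term. ∎

**Lemma 3.** *Let $x\sim\mathcal N(0,I_d)$. Let $C$ be a discrete function of $x$ with finite entropy that admits a decoder of distortion at most $D$. Put $K=H(C)-dR$. For $t>1$,*
$$H(C\mid Y_t)\le K+\frac d2\log\Big(1+\frac At\Big),\tag{9}$$
$$G(t):=H(C\mid Y_t)-\frac t2\,\mathbb E\big\|\mathbb E[x|C,Y_t]-\mathbb E[x|Y_t]\big\|^2\le K+\frac{dA^2}{4t^2}.\tag{10}$$

*Proof.* Rescale $Y_t$ to $Y=\sqrt{t-1}\,x+\xi$, with $\xi$ standard Gaussian. The residual $Y-\sqrt{t-1}\,g(C)$ has second moment at most $d(1+(t-1)D)$. Gaussians maximize entropy at a given second moment, so
$$I(C;Y)\ge\frac d2\log\frac{t}{1+(t-1)D}.$$
Subtracting this from $H(C)$ gives (9).

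The estimator $g(C)+\beta\,(Y-\sqrt{t-1}\,g(C))$ has squared error at most $d(1-\beta\sqrt{t-1})^2D+d\beta^2$. The minimum over $\beta$ is $d/(t+A)$. The squared error of $\mathbb E[x|Y]$ is $d/t$. By orthogonality, the term subtracted in (10) is therefore at least $\frac d2\cdot\frac{A}{t+A}$. Now combine (9) with $\log(1+u)-u/(1+u)\le u^2/2$ at $u=A/t$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** For a threshold $\theta>1$, let $p=\bar\Phi(\theta)$ and $\rho=\varphi(\theta)/p\in[\theta,\theta+1/\theta]$. Then $\zeta^2=p\rho^2=\varphi(\theta)\rho$. Its logarithmic derivative in $\theta$ is $\rho-2\theta<0$, and it tends to zero. So (5) has a unique solution for large $\alpha$, and $\theta^2=(2+o(1))\ell$. By Theorem 2, this AF is admissible.

We have $h(p)\le p\log(1/p)+p$ and $\log(1/p)=\theta^2/2+\log(\rho\sqrt{2\pi})$. Since $\rho\ge\theta$ and $\alpha p=A/\rho^2$, the last term in (4) satisfies
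$$\alpha\Big(h(p)-\frac{\zeta^2}2\Big)\le\frac{A(\log\rho+2)}{\rho^2}=\Big(\frac A4+o(1)\Big)\lambda.\tag{11}$$

**Lower bound.** Let $\sigma$ be admissible, with firing probability $p$ and limiting redundancy $\epsilon$. We may assume $\epsilon<1$. We will prove, uniformly in $\sigma$, that
$$\epsilon\ge\big(\tfrac12-o(1)\big)\alpha p\log\ell\qquad\text{and}\qquad \alpha p\ge(1-o(1))\frac A{2\ell}.\tag{12}$$
Together, these give the lower bound and the claim about the firing probability.

It suffices to treat $\alpha$ outside the exceptional set of Theorem 1. Indeed, increasing $\alpha$ to $\alpha'$ preserves admissibility and changes the rate by at most $(\alpha'-\alpha)\log|\sigma(\mathbb R)|$, so we can let $\alpha'\downarrow\alpha$.

Write $t=t_*$. The optimal distortion is $1-\mathbb E\langle x,x'\rangle/d$. The overlaps are uniformly integrable, since $|\langle x,x'\rangle|\le(\|x\|^2+\|x'\|^2)/2$. Theorem 1 and admissibility thus give $t\ge1/D$. Also, $i(t)<R+1$ and $f\ge0$ give $t\le\bar t:=e^{2R+3}$.

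With $V,W$ as in (1), put $M=\mathbb E\big(\mathbb E[W\mid\sigma(Z),V]\big)^2$. Apply the I-MMSE identity to $Z$ and to its conditional laws given $\sigma(Z)$. This yields $f'(t)=-M/(2t)$. Since $t>1$ is an interior minimizer of $i$,
$$\alpha M=1-1/t.\tag{13}$$
Substituting (13) in (1), and then applying Lemmas 1 and 2 to each level set of $\sigma$, gives
$$\epsilon=\tfrac12\log(tD)+\alpha\Big(f(t)-\frac M2\Big)\ge\alpha\sum_kp_k\,w_t\Big(\log\frac1{p_k}\Big),\tag{14}$$
where the sum is over values with $p_k=\mathbb P(\sigma(Z)=k)>0$.

Fix a most likely value of $\sigma(Z)$, and let $S$ be the set on which $\sigma$ takes any other value. These other values have total probability $p$, and each has $p_k\le\min\{p,1/2\}$. The first term of $w_t$ in (14) shows that $\alpha p$ is bounded by a constant depending only on $D$. Each of these values therefore has $\log(1/p_k)\ge\ell-O(1)$. The second term of $w_t$ now gives the first inequality in (12).

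For the second inequality, we bound $M$. Let $\pi_V=\mathbb P(Z\in S\mid V)$. By Cauchy–Schwarz, the most likely value contributes
$$\mathbb E\,\frac{\operatorname{Cov}(W,\mathbf 1\{Z\in S\}\mid V)^2}{1-\pi_V}\le\mathbb E\pi_V=p.$$
Since $W$ given $Z$ is $\mathcal N(Z/\sqrt t,\,1-1/t)$, Jensen's inequality bounds the contribution of the other values by
$$\mathbb E[W^2;Z\in S]\le\mathbb E[Z^2;Z\in S]/t+p.$$
Using $\mathbb P(Z^2>s)\le e^{-s/2}$ and $s_0=2\log(1/p)$,
$$\mathbb E[Z^2;Z\in S]\le ps_0+\int_{s_0}^\infty e^{-s/2}ds=2p\log(1/p)+2p.$$
Combining these bounds with (13),
$$\frac A\alpha\le\frac{t-1}\alpha=tM\le2p\log(1/p)+4\bar tp.$$
The right side is increasing in $p$. For fixed $c\in(0,1)$, it equals $(c+o(1))A/\alpha$ at $p=cA/(2\alpha\ell)$. This proves the second inequality in (12). ∎

### B.4 Proof of Theorem 4

**Upper bound.** Take a threshold $\theta'$ slightly below the one in (5). By Theorem 2, for large $d$ the distortion averaged over $B$ is strictly below $D$. The average rate is at most the right side of (4), up to an arbitrarily small error.

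Form a block-diagonal encoder from many independent copies of $B$. Its rate and distortion are the averages of those of its blocks. By the law of large numbers, some realization has distortion below $D$ and rate arbitrarily close to the average rate. Letting $\theta'\uparrow\theta$ and using (11) proves the upper bound.

**Lower bound.** Fix an encoder with monotone AFs and a decoder with distortion at most $D$. We may assume that $H(C)\le(R+1)d$.

*Step 1: reduction to binary questions.* Given $C_{<j}$, encode $C_j$ with the order-preserving prefix code of Gilbert & Moore (1959). A value of conditional probability $p$ receives the first $\lceil\log_2(1/p)\rceil+1$ binary digits of the midpoint of its jump in the conditional distribution function. The values whose codewords share a given prefix are consecutive.

Concatenate the $m$ codewords into bits $\xi_1,\dots,\xi_N$, and set $\xi_i=0$ for $i>N$. This sequence and $C$ determine each other. For large $\alpha$,
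$$\mathbb EN\le H(C)/\log2+2m\le3\alpha d.$$
Since the AFs are monotone, fixing $\xi_{<i}$ restricts $x$, up to a null set, to an intersection of slabs and halfspaces. The law of $x$ given $\xi_{<i}$ is thus $1$-strongly log-concave.

*Step 2: summing the waste.* Let $L_i=-\log\mathbb P(\xi_i\mid\xi_{<i})$, so that $\sum_i\mathbb EL_i=H(C)\ge Rd$. The chain rule and the orthogonality of martingale increments give
$$G(t)=\sum_i\mathbb E\Big[\log\frac1{\mathbb P(\xi_i\mid\xi_{<i},Y_t)}-\frac t2\big\|\mathbb E[x|\xi_{\le i},Y_t]-\mathbb E[x|\xi_{<i},Y_t]\big\|^2\Big].$$
Apply Lemma 1 to the law of $x$ given $(\xi_{<i},Y_t)$, and then Lemma 2 to the law of $x$ given $\xi_{<i}$. We obtain
$$G(t)\ge\sum_i\mathbb E\,w_t(L_i).\tag{15}$$

*Step 3: comparing waste with entropy.* Choose $t=\sqrt\ell$ and $\ell'=\ell+2\log\ell$. We claim that
$$w_t(L)\ge(1-o(1))\frac\lambda4\,L\qquad\text{for }0\le L\le\ell'.\tag{16}$$
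If $0<L\le\ell^{3/4}$, use the first term of $w_t$. The ratio $(1-e^{-L/(2t)})/L$ is decreasing, so $w_t(L)/L\ge(c_0-o(1))\ell^{-3/4}$. This exceeds $\lambda$ for large $\alpha$.

If $\ell^{3/4}\le L\le\ell'$, the second term gives $w_t(L)\ge(\frac12-o(1))\log(L/t)$. The ratio $\log(L/t)/L$ is decreasing on this range and equals $(\frac12+o(1))\lambda$ at $L=\ell'$. This proves (16).

*Step 4: discarding very rare outcomes.* Each question has at most one outcome with $L_i>\ell'$, and $Le^{-L}$ is decreasing for $L\ge1$. Since $L_i=0$ for $i>N$,
$$\sum_i\mathbb E[L_i;L_i>\ell']\le\mathbb EN\cdot\ell'e^{-\ell'}\le3d\ell'/\ell^2.$$
Combining this with (10), (15) and (16),
$$\frac Kd\ge(1-o(1))\frac\lambda4\Big(R-\frac{3\ell'}{\ell^2}\Big)-\frac{A^2}{4\ell}=\Big(\frac R4-o(1)\Big)\lambda.$$

Finally, $\Delta$ is non-increasing, so inverting the two bounds gives the statement about $\alpha(\epsilon)$. ∎

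### B.5 Proof of Theorem 5

We reveal projections $z_i=\langle v_i,x\rangle$ along adaptively chosen orthonormal vectors. Given $z_{<i}$, the input is a standard Gaussian on an affine subspace of dimension $d-i+1$.

Suppose that some neuron takes each of its two values with conditional probability greater than $\eta$. Choose the first such neuron $j$, and let $v_i$ be the normalized component of $b_j$ orthogonal to $v_1,\dots,v_{i-1}$. This component is non-zero because $C_j$ is not yet determined. If there is no such neuron, stop. Let $N\le d$ be the number of projections revealed.

**Many projections are revealed.** At the stopping time, the conditional entropy of $C$ is at most $mh(\eta)$. By (7), learning $C$ then reduces the conditional squared error $d-N$ by at most $2mh(\eta)$. Hence $dD\ge d-\mathbb EN-2mh(\eta)$, which gives
$$\mathbb EN\ge(1-D)d/2.$$

**Each projection contributes entropy given $Y_t$.** Let $n=\lceil4/(D\eta)\rceil$, and define $t$ by $1-1/t=\cos(\pi/(2n))$. Then $1/t\le2/n^2$.

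Fix a history $z_{<i}$ with $N\ge i$. The chosen neuron equals $\tau(z_i)$ for a one-bit function $\tau$ that takes each value with probability greater than $\eta$. Given the history, the pair $(z_i,\langle v_i,Y_t\rangle)$ is independent of the components of $Y_t$ orthogonal to $v_i$. The conditional entropy of the neuron given $Y_t$ is therefore $H(\tau(Z)\mid V)$, with $Z,V$ as in (1).

Let $Z'$ be a conditionally independent copy of $Z$ given $V$. Its correlation with $Z$ is $\cos(\pi/(2n))$. Since $-\log u\ge1-u$,
$$H(\tau(Z)\mid V)\ge\mathbb P(\tau(Z)\ne\tau(Z')).$$
Take $\tilde Z$ independent of $Z$, and set $Z_k=Z\cos\frac{k\pi}{2n}+\tilde Z\sin\frac{k\pi}{2n}$ for $0\le k\le n$. Each consecutive pair has the law of $(Z,Z')$. A union bound gives
$$n\,\mathbb P(\tau(Z)\ne\tau(Z'))\ge\mathbb P(\tau(Z)\ne\tau(\tilde Z))\ge2\eta(1-\eta)\ge\eta.$$

**Conclusion.** Set $z_i=0$ for $i>N$. Given the history, the chosen neuron is a function of $C$ and also a function of $z_i$. Thus
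$$H(C\mid Y_t)\ge\sum_{i=1}^dI(C;z_i\mid z_{<i},Y_t)\ge\frac\eta n\,\mathbb EN.$$
By (9) and $4/(D\eta)\le n\le5/(D\eta)$,
$$\frac Kd\ge\frac{(1-D)\eta}{2n}-\frac A{n^2}\ge\frac{(1-D)\eta}{4n}\ge\frac{D(1-D)\eta^2}{20}.\qquad∎$$
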